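# Arbitrage-Free Option Surfaces with Finitely Many Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functional principal component analysis of call prices and state price densities usually ends with a few components and a time series model for their loadings. We study what absence of arbitrage implies when such a representation with $L$ components holds exactly, in continuous time, for a positive Itô semimartingale price. If it holds for all strikes on some interval of maturities, the spot variance has an atom, which excludes the usual stochastic volatility models. Suppose that it holds for all short maturities, either at all strikes or, for a continuous price, only near the money. Then it holds everywhere, and the densities are generated by a matrix exponential of order $L+1$. The spot variance takes at most $L+1$ values, and the loadings cannot follow a nondegenerate diffusion. Under an additional rank condition, we classify these models by convolution semigroups that preserve a cone. For a continuous price in the same short-maturity setting, an asymmetric smile needs three components, and three suffice. If the variances are positive and the parameters lie in a compact set, all derivatives of the surface can be estimated at the parametric rate from a single day of quotes.

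Keywords: functional principal components, state price densities, no-arbitrage, stochastic volatility, derivatives

JEL codes: C14, C58, G13

## 1 Introduction

Option markets produce one random surface per trading day, and functional principal component analysis (FPCA) has become a standard way to summarize these surfaces. It was applied to implied volatilities by Cont and da Fonseca (2002) and Benko et al. (2009). Grith, Härdle, Kneip and Wagner (2018), henceforth GHKW, decompose call prices as functions of moneyness and maturity, and differentiate the components to obtain state price densities (SPDs). Their rates for individual curves assume a finite-dimensional function space. For the DAX they find a volatility, a skewness and a tail factor, fit autoregressions to the loadings, and suggest a connection with the diffusions of a stochastic volatility model.

Surfaces on different days are prices of the same contracts, so they cannot be modeled freely. This raises the question of which arbitrage-free markets have a surface with finitely many principal components. For yield curves, the corresponding consistency problem was studied by Björk and Christensen (1999) and Filipović (1999). There, linear factor models lead to matrix exponentials and leave the volatility of the factors largely free, see Gabaix (2007) and Filipović (2023).

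Less is known for options. Balland (2002) treats deterministic surfaces, which is the case of zero components. Rogers and Tehranchi (2010) study parallel shifts of implied volatility. Carmona and Nadtochiy (2012) and Kallsen and Krühner (2015) derive drift conditions in infinite-dimensional parametrizations. The closest work is Cohen, Reisinger and Wang (2023), who consider a linear factor model for call prices, derive its drift restriction for diffusions, and enforce it approximately on a lattice. We are not aware of an earlier description of the exact solutions.

In this paper we give such a description. The price is a positive Itô semimartingale. We assume no Markov property, no smoothness of the components and no dynamics for the loadings. There are four groups of results.

1. If finitely many components describe all strikes on some interval of maturities, the spot variance has an atom. For a continuous price the same holds on any open rectangle, unless the call prices there are exponential polynomials in log-moneyness (Theorem 2.2).
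2. Suppose that $L$ components describe all short maturities, either at all strikes or, for a continuous price, near the money. Then they describe the entire surface and are generated by a matrix exponential. The spot variance takes at most $L+1$ values (Theorem 2.3). Continuously moving loadings are confined to a quadric, whatever the jumps of the price (Theorem 2.4).
3. In the setting of 2, and under a rank condition, the model is a generalized hidden regime model in which a convex body replaces the simplex of regime probabilities. Every such model is arbitrage-free (Theorem 2.5).
4. In the setting of 2 with a continuous price, three is the least number of components that allows an asymmetric smile (Corollary 3.1). For positive variances and a compact parameter set, SPD estimation becomes a parametric problem (Theorem 3.2).

Section 2 contains the model and the structural results. Section 3 applies them to the shape and the estimation of SPDs, and Section 4 concludes. The proofs are in the Appendix.

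## 2 Methodology

### 2.1 The model

Let $S=e^X$ be the underlying price in forward units. It is a strictly positive martingale under a pricing measure $Q$, and $\mathsf E_t$ denotes conditional expectation given $\mathcal F_t$. We assume that $X$ is an Itô semimartingale with jump compensator $\nu_t(dx)dt$ and spot variance $v_t$, so that $d\langle X^c\rangle_t=v_t\,dt$. "Almost everywhere" (a.e.) refers to $Q\otimes dt$. A process has *drift* $y$ if subtracting $\int y\,dt$ leaves a local martingale.

Let $q_t(dx,\tau)$ be the conditional law of $X_{t+\tau}-X_t$. For log-moneyness $k$ and $p$ in the strip $\mathbb S=\{0\le\operatorname{Re}p\le1\}$, put

$$
C_t(k,\tau)=\int(e^x-e^k)^+q_t(dx,\tau),\qquad \hat q_t(p,\tau)=\int e^{px}q_t(dx,\tau).
$$

The SPD is recovered as $e^{-k}(\partial_k^2-\partial_k)C_t$. The process $S^p$ has drift $S_t^p\psi_t(p)$, where

$$
\psi_t(p)=\tfrac12p(p-1)v_t+\int\{e^{px}-1-p(e^x-1)\}\,\nu_t(dx).
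$$

In particular, $\psi_t(0)=\psi_t(1)=0$.

A *window* is a product $W=I\times J$ of open intervals $I\subset\mathbb R$ and $J\subset(0,\infty)$. The surface has *$L$ components on $W$* if, for every $t\ge0$, almost surely

$$
C_t=\bar C+\sum_{r=1}^L\delta_{tr}\gamma_r\quad\text{on }W,\tag{1}
$$

with deterministic functions $\bar C,\gamma_r$ and minimal $L$. This property depends only on null sets, so it can be checked under the physical measure. For $I=\mathbb R$ it is equivalent to the same property of the SPDs. The two decompositions in GHKW then lead to the same hypothesis.

Let $f=(f_1,\dots,f_n)^\top$, $n\le L+1$, be a basis of the span of $\bar C,\gamma_1,\dots,\gamma_L$. We write (1) as $C_t=Z_tf$, where the row vector $Z_t$ is an affine function of the loadings. We consider two cases:

- *Case 1.* All strikes are included, $I=\mathbb R$. The price may jump.
- *Case 2.* The price is continuous. The interval $I$ is arbitrary.

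In Case 1 each $f_r$ is a linear combination of call surfaces, and $\hat f_r$ denotes the corresponding combination of transforms. The window *reaches the short end* if $0\in I$ and $J=(0,\bar\tau)$ for some $\bar\tau>0$.

### 2.2 The drift condition

The first result shows that the loadings are automatically regular, and converts absence of arbitrage into linear equations.

**Lemma 2.1** *Let the surface have finitely many components on $W$, in Case 1 or 2. Then $Z$ has a modification that is a bounded semimartingale. For $p\in\mathbb S$, the process $S^pZ$ has drift $S_t^p\Lambda_t(p)$, where*

$$
\Lambda_t(p)=\psi_t(p)Z_t+b_t+p\,c_t+\int(e^{px}-1)\,\eta_t(x)\,\nu_t(dx).\tag{2}
$$

*Here $b$ is the drift of $Z$, $c_t\,dt=d\langle Z^c,X^c\rangle_t$, and $\eta_t(x)$ is the conditional mean jump of $Z$ when $X$ jumps by $x$. There is a deterministic $n\times n$ matrix function $\Psi$ such that, a.e.,*

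$$
\partial_\tau\hat f=\Psi(p)\hat f,\qquad\{\Lambda_t(p)-Z_t\Psi(p)\}\hat f=0\quad\text{on }\mathbb S\times J\quad\text{in Case 1},\tag{3}
$$

$$
\partial_\tau f=\Psi(D)f,\qquad\{\Lambda_t(D)-Z_t\Psi(D)\}f=0\quad\text{on }W\quad\text{in Case 2}.\tag{4}
$$

*In Case 2, $\Lambda_t$ and $\Psi$ are quadratic polynomials, $D=1-\partial_k$, and derivatives are distributional. As $|p|\to\infty$ in $\mathbb S$,*

$$
\Lambda_t(p)/p^2\to v_tZ_t/2,\qquad\Psi(p)/p^2\to\Sigma/2.\tag{5}
$$

*In a suitable basis, $\Sigma$ is diagonal and its entries are values of $v$.*

### 2.3 Stochastic volatility on an arbitrary window

Empirical windows, including that of GHKW, stay away from maturity zero. The next result covers them.

**Theorem 2.2** *Suppose that the spot variance has no atom, that is, $v_t\ne a$ a.e. for each $a\ge0$.*

*a) For every interval $J$, the surface has infinitely many components on $\mathbb R\times J$.*

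*b) If $S$ is continuous and the surface has finitely many components on a window $W$, then there is a nonzero polynomial $P$ with $P(\partial_k)C_t=0$ on $W$, almost surely for each $t$. This is impossible if, for some $t$ and some $\tau\in J$, the function $C_t(\cdot,\tau)$ is real-analytic on $\mathbb R$ with positive probability.*

Part a) covers Markov and rough volatility alike, with or without jumps. The exception in b) cannot simply be deleted. For example, a martingale confined to $(1,2)$ has $C_t=0$ for $k>\log2$.

### 2.4 The form of the components and their loadings

If the window reaches the short end, the equations of Lemma 2.1 can be solved. Let $\mathbf 1$ be the vector defined by $f(k,0+)=(1-e^k)^+\mathbf 1$, so that $Z_t\mathbf 1=1$. In the basis that diagonalizes $\Sigma$ in Lemma 2.1, all its entries are one.

**Theorem 2.3** *Let the surface have $L<\infty$ components on a window that reaches the short end, in Case 1 or 2. Then $n=L+1$ and the following hold.*

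*a) For all $t,\tau\ge0$ and $p\in\mathbb S$,*

$$
\hat q_t(p,\tau)=Z_t\,e^{\tau\Psi(p)}\mathbf 1.\tag{6}
$$

*Thus the same $L$ loadings describe all strikes and maturities. If $S$ is continuous, then*

$$
\Psi(p)=A+pB+\tfrac12p(p-1)\Sigma,\qquad A\mathbf 1=B\mathbf 1=0.\tag{7}
$$

*b) Almost everywhere, $v_t=Z_t\Sigma\mathbf 1$ and $v_t$ is an eigenvalue of $\Sigma$. Hence the spot variance takes at most $L+1$ values.*

*c) Almost everywhere,*

$$
\{\Lambda_t(p)-Z_t\Psi(p)\}\,\Psi(p)^j\mathbf 1=0\qquad(p\in\mathbb S,\ j\ge0).\tag{8}
$$

*Conversely, let $Z$ be any bounded semimartingale with $L+1$ coordinates and $Z_t\mathbf 1=1$, such that $S^pZ$ has drift $S^p\Lambda(p)$. If (8) holds for some $\Psi$, then (6) holds and the surface has at most $L$ components.*

For a continuous price, the span of the eigenfunctions is therefore determined by at most $(L+1)(2L+1)$ numbers.

Part b) leaves open whether the loadings could diffuse by driving the jump intensity instead of the variance. The next result excludes nondegenerate diffusions of this kind.

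**Theorem 2.4** *Under the conditions of Theorem 2.3, let $L\ge1$ and suppose that the loadings have continuous paths.*

*a) There is a nonzero polynomial of degree at most two that vanishes at $\delta_t=(\delta_{t1},\dots,\delta_{tL})$ for all $t$, almost surely. In particular, no $\delta_t$ has a density.*

*b) If $S$ is also continuous, it is a geometric Brownian motion with an $\mathcal F_0$-measurable variance, and the loadings are constant in time.*

### 2.5 Classification

Under the conditions of Theorem 2.3, call the model *regular* if $\mathbf 1,\Psi(p)\mathbf 1,\dots,\Psi(p)^L\mathbf 1$ are linearly independent for some $p$. This says that the term structure of a single power payoff reveals all the factors. It only requires that one determinant not vanish identically.

Let $K$ be a closed convex cone of row vectors with nonempty interior, generated by a compact *base* $\{z\in K:z\mathbf 1=1\}$. A *cone semigroup* is a family $(\mu_\tau)_{\tau\ge0}$ of matrix-valued measures on $\mathbb R$ such that $K\mu_\tau(\Delta)\subset K$ for all Borel sets $\Delta$, and

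$$
\int e^{px}\mu_\tau(dx)=e^{\tau\Psi(p)}\quad(p\in\mathbb S),\qquad\Psi(0)\mathbf 1=\Psi(1)\mathbf 1=0.
$$

If $K$ is the positive orthant, this is the transition function of a regime-switching Lévy model, and the base consists of the regime probabilities. The use of invariant cones goes back to Heller (1965) and Jaeger (2000), for processes in discrete time with finitely many outcomes. Related semigroups occur in quantum measurement theory, see Barchielli et al. (1993).

**Theorem 2.5** *a) For every regular model there is a cone semigroup, with $Z_t$ in the base, such that the conditional law given $\mathcal F_t$ of the returns over consecutive periods of lengths $\tau_1,\dots,\tau_m$ is*

$$
Z_t\,\mu_{\tau_1}(dx_1)\cdots\mu_{\tau_m}(dx_m)\,\mathbf 1.\tag{9}
$$

*Conversely, every cone semigroup in dimension $L+1$, with any initial point in the base, is realized in this way by an arbitrage-free model with at most $L$ components.*

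*b) If the model is regular and $S$ is continuous, then*

$$
\Psi(p)=G+\tfrac12\Sigma\,(p+R)(p+R-1),\tag{10}
$$

*where*

- *$K=K_1\oplus\dots\oplus K_m$, and $\Sigma$ acts on $K_j$ as multiplication by a number $v_j\ge0$;*
- *$R\mathbf 1=0$, and $K_je^{sR}=K_j$ for all $j$ and all real $s$;*
- *$G\mathbf 1=0$, and $Ke^{sG}\subset K$ for all $s\ge0$.*

*Conversely, all such $K,\Sigma,R,G$ define a cone semigroup, and the resulting price is continuous.*

In (10) the market moves between finitely many volatility levels according to $G$. Within each level, a return $x$ rotates the loadings by $e^{xR}$.

In a regular model, $\Psi$ can be read off the surfaces from $\partial_\tau\hat f=\Psi\hat f$. By (9), the components and today's loadings then determine the price of every claim on future returns.

### 2.6 Parallel to Cohen, Reisinger and Wang (2023)

These authors use (1) with a continuous price and diffusing factors. Their restriction (2.8) is an instance of (4). They note that it is overdetermined on a lattice, and choose the basis to make the residual small.

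Theorem 2.2 b) shows that this approximation is necessary. On an open window and with a variance without atoms, an exact solution forces the basis functions to be exponential polynomials in $k$. If the window reaches the short end, Theorem 2.4 b) leaves only the Black–Scholes model.

## 3 Application to state price densities

In this section the price is continuous and the surface has $L$ components on a window that reaches the short end.

### 3.1 Skewness and leverage

Call the smile *symmetric* if $\hat q_t(p,\tau)=\hat q_t(1-p,\tau)$. This is equivalent to implied volatility being even in $k$, see Carr and Lee (2009).

**Corollary 3.1** *Let $S$ be continuous and let the conditions of Theorem 2.3 hold.*

*a) If $L\le2$, the model is regular. Future returns have the conditional law of a regime-switching Black–Scholes model with $L+1$ states, started from probabilities that are affine in the loadings. The smile is symmetric.*

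*b) There is a model with $L=3$ and an asymmetric smile.*

*c) In a regular model, for each $(k,\tau)$, the covariation rate of $C_t(k,\tau)$ with $X_t$ either vanishes a.e. or takes both signs on sets of positive measure.*

The simulation design of GHKW interprets its weights as probabilities of states. Part a) shows that this is the only possibility with two components. Part c) shows that a regular model cannot have a leverage effect of constant sign.

### 3.2 Estimation of derivatives

Let $\theta=(\Sigma,A,B,z)$, where $\Sigma$ is diagonal with positive entries, $A\mathbf 1=B\mathbf 1=0$ and $z\mathbf 1=1$. With $\Psi$ as in (7), define

$$
C_\theta(k,\tau)=1-\frac{e^{k/2}}{2\pi}\int\frac{e^{-i\xi k}\,z\,e^{\tau\Psi(1/2+i\xi)}\mathbf 1}{\xi^2+1/4}\,d\xi.\tag{11}
$$

Since $\min(e^x,e^k)=e^{(x+k)/2}e^{-|x-k|/2}$, Fourier inversion and Theorem 2.3 show that each daily surface has this form when the spot variance is positive.

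On one day we observe

$$
Y_l=C_{\theta_0}(k_l,\tau_l)+\varepsilon_l,\qquad l=1,\dots,T,
$$

at random design points in a rectangle $W_0$. Let $\hat\theta$ be a least squares estimator over a compact parameter set $\Theta$.

**Theorem 3.2** *Let $L$ be fixed. Let the design points be i.i.d. with a density, and let the errors be centered with bounded variance (Assumption 5.4). For every multi-index $d$ and every compact set $W_1\subset\mathbb R\times(0,\infty)$ there is a constant $\kappa$, independent of $T$, with*

$$
\sup_{\theta_0\in\Theta}\ \mathsf E\,\sup_{W_1}\big|\partial^dC_{\hat\theta}-\partial^dC_{\theta_0}\big|^2\le\frac{\kappa}{T}.
$$

The parameter $\theta$ need not be identifiable, and $W_1$ may lie outside the observed region. The bound of GHKW approaches $T^{-1/2}$ by pooling many smooth curves. In the present setting, the factor assumption and absence of arbitrage give this rate for the SPD from one curve, without a bandwidth.

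## 4 Conclusions

For option surfaces, an exact factor representation is a strong assumption on the market. If it covers all strikes, it is incompatible with a spot variance that has no atoms. If it reaches the short end, in either of our two cases, it forces finitely many volatility levels and components generated by a matrix exponential. The regular models are described by cone semigroups.

These results concern exact representations in continuous time. They do not exclude accurate approximations by a few components. Models that are not regular are characterized only through (8). When the price jumps, we have not decided whether nonconstant continuous loadings can occur on a quadric.

## 5 Appendix

### 5.1 Assumptions summary

**Assumption 5.1** The filtration satisfies the usual conditions, $S=e^X$ is a strictly positive $Q$-martingale, and $X$ is an Itô semimartingale. This is assumed throughout.

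**Assumption 5.2** Representation (1) holds on $W=I\times J$, and either $I=\mathbb R$ or $S$ is continuous.

**Assumption 5.3** From Theorem 2.3 on, $0\in I$ and $J=(0,\bar\tau)$.

**Assumption 5.4** In Theorem 3.2, the design points are i.i.d. with a fixed density on a compact rectangle $W_0\subset\mathbb R\times(0,\infty)$. The errors are independent of each other and of the design, with mean zero and variance at most $\sigma_\varepsilon^2$.

### 5.2 Proof of Lemma 2.1

**1. Regularity of the loadings —** Each $C_t$ takes values in $[0,1]$, is continuous in $k$ and is right-continuous in $\tau$. The vector $Z_t$ is a fixed linear function of $n$ values of $C_t$, so it is bounded. There is a row $\varphi$ of $n$ functions in $C_c^\infty(W)$ for which

$$
H(x,s)=\iint f(k,\tau)\,\varphi(k+x,\tau+s)\,dk\,d\tau
$$

is invertible at $(0,0)$. Choose $\epsilon>0$ so that, for $|x|,|s|\le2\epsilon$, the shifted supports stay in $W$ and $H$ is invertible. Put $\rho_0=0$ and

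$$
\rho_{j+1}=\inf\{t>\rho_j:|X_t-X_{\rho_j}|>\epsilon\}\wedge(\rho_j+\epsilon).
$$

Then $\rho_j\to\infty$. Consider càdlàg versions of the martingales

$$
N_t^j=\mathsf E_t\iint\varphi(y-X_{\rho_j},u-\rho_j)\,(S_u-e^y)^+\,dy\,du.
$$

Since $\mathsf E_t(S_u-e^y)^+=S_tC_t(y-X_t,u-t)$ for $u>t$, we have, for each $t$ almost surely,

$$
N_t^j=S_tZ_t\,H(X_t-X_{\rho_j},t-\rho_j)\tag{12}
$$

on the event $\rho_j\le t\le\rho_j+2\epsilon$. In Case 2 we also require $|X_t-X_{\rho_j}|\le2\epsilon$.

Solving (12) for $Z$ on each interval $[\rho_j,\rho_{j+1})$ gives a modification that is a bounded semimartingale. By right-continuity, (12) then holds on all of $[\rho_j,\rho_{j+1}]$.

**2. Their characteristics —** Let $V$ be the predictable finite variation part of $Z$. The density $c$ exists by the Kunita–Watanabe inequality. Let $\eta$ be the conditional expectation of $\Delta Z$ with respect to the jump measure of $X$, as in Jacod and Shiryaev (2003, Section III.3c). It is bounded, and $\int|\eta_t|^2d\nu_t$ is locally integrable in $t$ by Jensen's inequality.

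Let $F(x,t)$ be smooth, with $|F|$ bounded by a multiple of $1+e^x$ locally in $t$. Then $F(X_t,t)$ has a drift, and $[Z,F(X,\cdot)]$ has the compensator

$$
\Big[c_t\,\partial_xF(X_{t-},t)+\int\eta_t(x)\{F(X_{t-}+x,t)-F(X_{t-},t)\}\,\nu_t(dx)\Big]dt.
$$

By the product rule, the predictable part of $ZF$ is $dV_t\,F(X_{t-},t)$ plus an absolutely continuous term. Apply this to (12). The left side is a martingale and $H$ is invertible at the left limits, so $dV_t=b_t\,dt$. The choice $F=e^{px}$ gives (2).

The function $\Lambda_t$ is continuous on $\mathbb S$ and analytic inside. The last term of (2) is $O(|p|)$ by the Cauchy–Schwarz inequality. The integral in $\psi_t$ is $o(|p|^2)$ by dominated convergence. This proves the first part of (5).

**3. The drift condition —** In Case 1, take $\chi\in C_c^\infty(0,\infty)$. For those $t$ with $\operatorname{supp}\chi\subset t+J$,

$$
\mathsf E_t\int\chi(u)S_u^p\,du=S_t^pZ_t\int\chi(t+\tau)\hat f(p,\tau)\,d\tau.
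$$

The drift of the right side must vanish. Using countable dense families of $\chi$ and $p$, we obtain a.e.

$$
Z_t\,\partial_\tau\hat f(p,\cdot)=\Lambda_t(p)\hat f(p,\cdot)\quad\text{as distributions on }J,\text{ for all }p\in\mathbb S.\tag{13}
$$

In Case 2, take a scalar $\varphi\in C_c^\infty(\mathbb R\times(0,\infty))$. On the open random set of times at which $\operatorname{supp}\varphi\subset W+(X_t,t)$, the martingale $\mathsf E_t\iint\varphi(y,u)(S_u-e^y)^+dy\,du$ equals $Z_tF(X_t,t)$, where

$$
F(x,t)=e^x\iint\varphi(y,u)f(y-x,u-t)\,dy\,du.
$$

Applying $\partial_x$ or $\partial_t$ to $F$ amounts to applying $D$ or $-\partial_\tau$ to $f$. A countable dense family of $\varphi$ therefore gives, a.e.,

$$
Z_t\,\partial_\tau f=\Lambda_t(D)f\quad\text{on }W.\tag{14}
$$

**4. The matrix $\Psi$ —** Outside any null set, the values of $Z$ span $\mathbb R^n$. Otherwise a nonzero linear functional of $Z_t$ would vanish a.e., hence for all $t$ by right-continuity, contradicting the minimality in (1).

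Choose $n$ points $(\omega,t)$ outside the exceptional sets at which the values of $Z$ are independent. Change the basis so that these values are the unit vectors. Let the rows of $\Psi$ be the corresponding functions $\Lambda_t$. Then (13) and (14) at these points give the first equations in (3) and (4). Substituting back gives the second equations. The statements on $\Sigma$ follow from the first part of (5). ∎

### 5.3 Proof of Theorem 2.2

Suppose that the number of components is finite. Consider the following property.

(∗) There are $p_j\in\mathbb S$ with $|p_j|\to\infty$, and nonzero subspaces $\mathcal N_j\subset\mathbb C^n$, that are invariant under $\Psi(p_j)$ and annihilated a.e. by $\Lambda_t(p_j)-Z_t\Psi(p_j)$.

We first show that (∗) produces an atom. Choose a unit eigenvector $w_j\in\mathcal N_j$ of $\Psi(p_j)$, with eigenvalue $\lambda_j$. Then

$$
\Lambda_t(p_j)w_j=\lambda_jZ_tw_j\quad\text{a.e.}
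$$

By (5), along a subsequence, $w_j\to w\ne0$ and $\lambda_j/p_j^2\to a/2$. Dividing by $p_j^2$ gives $(v_t-a)Z_tw=0$ a.e. Since $Z_tw\ne0$ on a set of positive measure, $a$ is an atom of $v$.

**1. Part a) —** Let $\mathcal N(p)$ be the span of $\hat f(p,\tau)$, $\tau\in J$. By (3) it has the required invariance and annihilation properties. For fixed $\tau$, the function $\hat f(\cdot,\tau)$ is analytic inside $\mathbb S$ and not identically zero. So $\mathcal N(1/2+i\xi)\ne0$ outside a discrete set of $\xi$, and (∗) holds. This is a contradiction.

**2. Part b) —** We may assume $n\ge1$. Let $\mathcal R$ be the set of polynomial row vectors $\pi$ with $\pi(D)f=0$ on $W$. By (4), it contains $\Lambda_t-Z_t\Psi$ a.e. Differentiation in $\tau$ shows that $\pi\in\mathcal R$ implies $\pi\Psi\in\mathcal R$.

Suppose that any $n$ elements of $\mathcal R$ have determinant identically zero. Then, for every $p$, the space

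$$
\mathcal N(p)=\{w:\pi(p)w=0\text{ for all }\pi\in\mathcal R\}
$$

is nonzero and invariant under $\Psi(p)$. So (∗) holds, which is a contradiction. Hence some $n$ elements have a nonzero determinant $P_0$. Multiplication by the adjugate gives $P_0(D)f=0$, as claimed.

If $C_t(\cdot,\tau)$ is analytic on $\mathbb R$, this differential equation extends to $\mathbb R$. Its bounded solutions are finite sums of terms $\alpha e^{i\omega k}$. Such a sum cannot tend to $1$ at $-\infty$ and to $0$ at $+\infty$. ∎

### 5.4 Proof of Theorem 2.3

Every call surface tends to $(1-e^k)^+$ as $\tau\downarrow0$, and this function is not zero on $I$. So $\mathbf 1$ is well defined, $Z_t\mathbf 1=1$ and $n=L+1$.

**1. Equation (8) —** In Case 1, $\hat f(p,0+)=\mathbf 1$, so (3) gives $\hat f=e^{\tau\Psi}\mathbf 1$ on $J$. Differentiating the second equation of (3) repeatedly at $\tau=0$ gives (8).

In Case 2, the row $\pi=(\Lambda_t-Z_t\Psi)\Psi^j$ belongs to $\mathcal R$. Letting $\tau\downarrow0$ in $\pi(D)f=0$ shows that the scalar polynomial $P=\pi\mathbf 1$ satisfies

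$$
P(D)(1-e^k)^+=0\quad\text{on }I.
$$

Now $D(D-1)(1-e^k)^+$ is the Dirac mass at $0\in I$. Its derivatives are linearly independent, so $P=0$. This is (8).

**2. Part a) and the converse —** Assume (8) and fix $u$. The process

$$
S_t^pZ_te^{(u-t)\Psi(p)}\mathbf 1,\qquad t\le u,
$$

has drift $S_t^p(\Lambda_t-Z_t\Psi)e^{(u-t)\Psi}\mathbf 1=0$. It is bounded by a multiple of $1+S_t$, so it is a martingale. Its terminal value is $S_u^p$, which proves (6).

Since $Z\mathbf 1$ is constant, $b\mathbf 1=c\mathbf 1=\eta\mathbf 1=0$. Thus (8) with $j=0$ reads

$$
\psi_t(p)=Z_t\Psi(p)\mathbf 1.\tag{15}
$$

Hence $\Psi(0)\mathbf 1=\Psi(1)\mathbf 1=0$. For continuous $S$ the function $\Psi$ is quadratic, which gives (7).

**3. Part b) —** Divide (8) by $p^{2j+2}$ and use (5). This gives $v_tZ_t\Sigma^j\mathbf 1=Z_t\Sigma^{j+1}\mathbf 1$. By induction, $v_t^j=Z_t\Sigma^j\mathbf 1$ for all $j$. By the Cayley–Hamilton theorem, $v_t$ is a root of the characteristic polynomial of $\Sigma$. ∎

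### 5.5 Proof of Theorem 2.4

We need an algebraic lemma. Its two zeros express that an SPD has total mass one and the correct mean.

**Lemma 5.5** *Let $\mathcal E$ be a finite-dimensional complex vector space of functions that are continuous on $\mathbb S$, analytic inside, and zero at $0$ and $1$. If every product of two elements of $\mathcal E$ lies in $\mathcal E+p\,\mathcal E$, then $\mathcal E=0$.*

*Proof.* Suppose that $\mathcal E$ has a basis $\phi_1,\dots,\phi_m$ with $m\ge1$. Let $\mathbb F$ be its span over the field $\mathbb C(p)$ of rational functions. This is a finite-dimensional algebra of meromorphic functions, so it has no zero divisors. It is therefore a field extension of $\mathbb C(p)$, of some degree $g\le m$. We view the conjugates of its elements as Puiseux series at $p=\infty$.

For $\phi\in\mathcal E$ and $\Phi=(\phi_1,\dots,\phi_m)^\top$, we have $\phi\,\Phi=(M_0+pM_1)\Phi$ with constant matrices $M_0,M_1$. So $\phi$ is a root of $\det(y-M_0-pM_1)$. Hence $\phi$ is integral over $\mathbb C[p]$, and all its conjugates are $O(p)$. Its trace $\operatorname{Tr}\phi$ is then a polynomial of degree at most one.

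Put $\phi^\circ=\phi-g^{-1}\operatorname{Tr}\phi$. If $\phi^\circ=0$, then $\phi$ is affine with two zeros, so $\phi=0$. Thus $\phi_1^\circ,\dots,\phi_m^\circ$ are independent over $\mathbb C$.

These elements lie in the kernel of the trace, which has dimension $g-1<m$ over $\mathbb C(p)$. So $\sum a_i(p)\phi_i^\circ=0$ for some polynomials $a_i$, not all zero. Let $N$ be their largest degree, and let $\alpha_i$ be the coefficient of $p^N$ in $a_i$. Then

$$
0\ne\phi^*:=\sum_i\alpha_i\phi_i^\circ=\sum_i\{\alpha_i-p^{-N}a_i(p)\}\,\phi_i^\circ.
$$

The factors in braces are $O(1/p)$, so all conjugates of $\phi^*$ are bounded at infinity. Since $\phi^*$ is integral, the coefficients of its characteristic polynomial are bounded polynomials, hence constants. So $\phi^*$ is constant. It has trace zero, so $\phi^*=0$, a contradiction. ∎

**1. Part a) —** Write $\phi_z=z\Psi\mathbf 1$ for a row vector $z$. Since $Z$ is continuous, $\eta=0$. By (2), (15) and (8) with $j=1$,

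$$
\phi_{Z_t}^2+\phi_{b_t}+p\,\phi_{c_t}=Z_t\Psi^2\mathbf 1\quad\text{a.e.}\tag{16}
$$

Suppose that no polynomial as in the statement exists. Then no nonzero quadratic form vanishes a.e. on $Z$. So the matrices $Z_t^\top Z_t$, taken at points where (16) holds, span all symmetric matrices.

Let $z$ be real with $z\mathbf 1=0$, and write $z^\top z=\sum\alpha_iz_i^\top z_i$ with such values $z_i$ of $Z$. Multiplying by $\mathbf 1^\top$ on the left gives $\sum\alpha_iz_i=0$. The same linear combination of the equations (16) gives

$$
\phi_z^2=-\phi_b-p\,\phi_c\quad\text{for some }b,c\text{ with }b\mathbf 1=c\mathbf 1=0.
$$

By polarization, the complex span of $\{\phi_z:z\mathbf 1=0\}$ satisfies the conditions of Lemma 5.5, so it is zero. Hence $\Psi(p)\mathbf 1$ is a multiple of $\mathbf 1$. By (6) the surface is deterministic and constant, which contradicts $L\ge1$.

**2. Part b) —** By Theorem 2.3 b), the continuous process $Z_t\Sigma\mathbf 1$ takes finitely many values. It is therefore constant in time, and it equals $v_t$ a.e. The claim follows from Lévy's characterization of Brownian motion. ∎

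### 5.6 Proof of Theorem 2.5

**1. From the model to the semigroup —** By analyticity, the vectors $\Psi(p)^j\mathbf 1$ span $\mathbb C^n$ for a dense set of $p$. By (8) and continuity,

$$
\Lambda_t(p)=Z_t\Psi(p)\quad\text{a.e., for all }p\in\mathbb S.\tag{17}
$$

As in Section 5.4, $S_t^pZ_te^{-t\Psi(p)}$ is then a martingale. Thus

$$
\mathsf E_t\big[e^{p(X_{t+\tau}-X_t)}Z_{t+\tau}\big]=Z_te^{\tau\Psi(p)}.\tag{18}
$$

Let $K$ be the closed convex cone generated by the support of $Z$ under $Q\otimes dt$. It has nonempty interior and a compact base. Evaluating (18) at $n$ independent values of $Z$ shows that $e^{\tau\Psi}$ is the transform of a matrix measure $\mu_\tau$. By uniqueness of transforms,

$$
Z_t\mu_\tau(\Delta)=\mathsf E_t\big[Z_{t+\tau};\,X_{t+\tau}-X_t\in\Delta\big]\in K.
$$

The set of $z$ for which $z\mu_\tau$ is $K$-valued is a closed convex cone, so it contains $K$. Iterating (18) gives (9).

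**2. From the semigroup to the model —** Fix $z$ in the base. The expressions (9), with $z$ in place of $Z_t$, are consistent probability laws. They define a stochastically continuous process $X$ with $X_0=0$. Since $\Psi(1)\mathbf 1=0$, the process $S=e^X$ is a martingale, and we take its càdlàg modification.

Omitting the final factor $\mathbf 1$ in (9) defines a $K$-valued set function on the cylinder sets of $\sigma(X_s,s\le t)$. Because the base is compact, its norm is dominated by a multiple of $Q$. It therefore has a density $Z_t$ with values in the base, and (18) holds by construction.

In particular, $Z_te^{-t\Psi(0)}$ is a martingale. Replacing $Z$ by its right limits preserves (18) in the usual augmentation of the filtration. This gives (6) and (9).

Finally, (18) shows that $S^p$ has drift $S_t^pZ_t\Psi(p)\mathbf 1$. The compensators of $e^{i\xi X}$ determine the characteristics of $X$ (Jacod and Shiryaev, 2003, Theorem II.2.42). So $X$ is an Itô semimartingale and (15) holds. If $\Psi$ is a quadratic polynomial, uniqueness in the Lévy–Khintchine formula gives $\nu=0$.

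**3. Necessity in b) —** Comparing coefficients in (17) gives

$$
v_tZ_t=Z_t\Sigma,\qquad c_t=Z_tB.
$$

So $Z_t$ lies in one of the left eigenspaces of $\Sigma$, and $K=\bigoplus K_j$. Let $\Pi_j$ be the eigenprojections.

By the occupation time formula and the Kunita–Watanabe inequality, $c_t\Pi_j=0$ a.e. on $\{Z_t\Pi_j=0\}$. Also, $c_t=0$ a.e. on $\{v_t=0\}$. Hence $B$ is block diagonal and vanishes on the block with $v_j=0$. We can write $B=\Sigma R$, where $R$ is block diagonal, vanishes on that block, and satisfies $R\mathbf 1=0$. Then (10) holds with

$$
G=A-\tfrac12\Sigma R(R-1),\qquad G\mathbf 1=0.
$$

Let $K^*=\{\ell:z\ell\ge0\text{ for all }z\in K\}$. Take $z\in K$ and $\ell\in K^*$ with $z\ell=0$. The measure $z\mu_\tau\ell$ is nonnegative, so

$$
|ze^{\tau\Psi(i\xi)}\ell|\le ze^{\tau\Psi(0)}\ell.
$$

Dividing by $\tau$ and letting $\tau\downarrow0$ shows that the polynomial $z\Psi(i\xi)\ell$ is bounded. Therefore $zB\ell=0$. Applying this to each component $z\Pi_j$ gives $zR\ell=0$.

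By Schneider and Vidyasagar (1970), a matrix $M$ satisfies $Ke^{sM}\subset K$ for all $s\ge0$ if and only if $zM\ell\ge0$ for all such pairs $(z,\ell)$. So $e^{sR}$ preserves $K$, and each $K_j$, for all real $s$. It also preserves the compact base, so it is a bounded group. Hence $R=\sum_\omega i\omega P_\omega$, with real $\omega$ and spectral projections $P_\omega$.

The matrix

$$
\Gamma_\tau=\int\mu_\tau(dx)\,e^{-xR}=\sum_\omega e^{\tau\Psi(-i\omega)}P_\omega
$$

preserves $K$. Its derivative at $\tau=0$ is $A-BR+\frac12\Sigma R(R+1)=G$. So $e^{sG}=\lim_{N\to\infty}\Gamma_{s/N}^N$ preserves $K$.

**4. Sufficiency in b) —** Let $\mathcal G_{j,\tau}$ be the normal law with mean $-v_j\tau/2$ and variance $v_j\tau$. The measure

$$
\mu_\tau^0(dx)=\sum_j\Pi_j\,e^{xR}\,\mathcal G_{j,\tau}(dx)
$$

preserves $K$ and has transform $\exp\{\frac12\tau\Sigma(p+R)(p+R-1)\}$. The $N$-fold convolution of $e^{\tau G/N}\mu_{\tau/N}^0$ also preserves $K$. By the Lie product formula, its transform converges to $e^{\tau\Psi(p)}$ for every complex $p$.

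Apply Lévy's continuity theorem to the nonnegative measures obtained by pairing with $z\in K$ and $\ell\in K^*$. This gives $\mu_\tau$. The identities $\Psi(0)\mathbf 1=\Psi(1)\mathbf 1=0$ follow from $G\mathbf 1=R\mathbf 1=0$. The price is continuous by step 2. ∎

### 5.7 Proof of Corollary 3.1

**1. Part a) —** The case $L=0$ is the Black–Scholes model, so let $n\in\{2,3\}$. By (7), $\Psi(p)\mathbf 1=\frac12p(p-1)\Sigma\mathbf 1$.

Suppose that the model is not regular. Then, for $p\ne0,1$, the span of all $\Psi(p)^j\mathbf 1$ has dimension at most $n-1\le2$. It therefore equals $\operatorname{span}(\mathbf 1,\Sigma\mathbf 1)$. By (6), $f$ takes values in this fixed proper subspace, which contradicts the independence of $f_1,\dots,f_n$.

So the model is regular, and $\Sigma$ is not scalar. Each $K_j$ then has dimension at most two, and the base of $K$ is a simplex. The group $e^{sR}$ permutes its vertices continuously in $s$, so $R=0$.

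In the basis of vertices, $Z_t$ is a probability vector, $\Sigma$ is diagonal and $G$ is the intensity matrix of a Markov chain. The function $\Psi(p)=G+\frac12p(p-1)\Sigma$ is invariant under $p\mapsto1-p$.

**2. Part b) —** Let $dS=\sqrt{v}\,S\,dB^0$ for a Brownian motion $B^0$, where $v$ switches between distinct positive values $v_1,v_2$. Take an independent Poisson clock of rate one. Let $Y_t$ be the log-return since its last tick, or since time zero.

At a tick, regime 2 changes to regime 1, and regime 1 changes to regime 2 with probability $(1-\sin Y_{t-})/2$. Put $Z_t=(1,\cos Y_t,\sin Y_t,0)$ in regime 1 and $Z_t=(0,0,0,1)$ in regime 2. In these coordinates $\mathbf 1=(1,0,0,1)^\top$.

Itô's formula gives (17), with $\Psi$ as in (10) and

$$
\Sigma=\operatorname{diag}(v_1,v_1,v_1,v_2),\qquad zR=(0,-z_3,z_2,0),
$$

$$
zG=\tfrac12(z_1+z_3+2z_4)(1,1,0,0)+\tfrac12(z_1-z_3)(0,0,0,1)-z.
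$$

By the converse in Theorem 2.3, (6) holds and $L\le3$. We have $\Psi(p)-\Psi(1-p)=(2p-1)\Sigma R$ and $R\Sigma^j\mathbf 1=0$. Expanding (6) in regime 1 therefore gives

$$
\hat q_t(p,\tau)-\hat q_t(1-p,\tau)=\frac{\tau^3}{24}\,p(p-1)(2p-1)\,v_1(v_1-v_2)\cos Y_t+O(\tau^4).
$$

So the smile is asymmetric, and $L=3$ by part a).

**3. Part c) —** Write $C_t(k,\tau)=Z_t\ell$. The covariation rate is $Z_tB\ell$. Suppose that it has one sign a.e. Then $zB\ell$ has that sign on all of $K$.

For $z\in K_j$ with $v_j>0$, the function $s\mapsto ze^{sR}\ell$ has derivative $ze^{sR}B\ell/v_j$, so it is monotone. It is also a finite sum of terms $\alpha e^{i\omega s}$, so it is constant. Hence $zB\ell=0$. On the block with $v_j=0$, the matrix $B$ vanishes. ∎

### 5.8 Proof of Theorem 3.2

**1. A norm inequality —** For complex $(\theta,\tau)$ near any real point with $\tau>0$ and $\Sigma>0$, we have

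$$
\|e^{\tau\Psi(1/2+i\xi)}\|\le\kappa_1e^{-\kappa_2\xi^2}
$$

with positive constants. So (11) is real-analytic in $(\theta,k,\tau)$.

Enlarge $W_1$ to a rectangle containing $W_0$. For $\vartheta=(\theta,\theta')$, put $F_\vartheta=C_\theta-C_{\theta'}$. Let $\|\cdot\|$ be the $L^2$ norm of the design law, and let $m=|d|+2$. We claim that

$$
\|F_\vartheta\|_{H^m(W_1)}\le\kappa_3\|F_\vartheta\|\qquad(\vartheta\in\Theta^2).\tag{19}
$$

Inequalities of this type for analytic families appear in Roytwarf and Yomdin (1997). A related normalization underlies the theory of singular models in Watanabe (2009).

The functions $\alpha=\|F_\vartheta\|_{H^m(W_1)}^2$ and $\beta=\|F_\vartheta\|^2$ are analytic in $\vartheta$. If (19) fails, the semianalytic set $\{(\vartheta,y):\beta<y\alpha\}$ has a point $(\vartheta_0,0)$ in its closure. By the curve selection lemma (Łojasiewicz, 1965), there is an analytic arc $(\vartheta(s),y(s))$ that starts at this point and lies in the set for small $s>0$.

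Along the arc, $F_{\vartheta(s)}=s^N\tilde F_s$ for some $N\ge0$, where $\tilde F$ is analytic and $\tilde F_0\not\equiv0$. Being analytic on the half-plane, $\tilde F_0$ is nonzero almost everywhere. So $\beta/\alpha$ has a positive limit as $s\downarrow0$. This contradicts $y(s)\to0$.

**2. The least squares bound —** Write $x_l=(k_l,\tau_l)$. The space $H^2(W_0)$ is an algebra with a bounded reproducing kernel. Over its unit ball, define

$$
\zeta_1=\sup_h\Big|\frac1T\sum_lh(x_l)-\mathsf Eh(x_1)\Big|,\qquad\zeta_2=\sup_h\Big|\frac1T\sum_l\varepsilon_lh(x_l)\Big|.
$$

Each is the norm of an average of independent centered elements of a Hilbert space. Hence $\mathsf E\zeta_1^2+\mathsf E\zeta_2^2=O(1/T)$.

Let $F=C_{\hat\theta}-C_{\theta_0}$. The least squares property gives $\sum F(x_l)^2\le2\sum\varepsilon_lF(x_l)$. By (19) and the algebra property,

$$
(1-\kappa_4\zeta_1)\|F\|^2\le2\kappa_3\zeta_2\|F\|.
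$$

On the event $\{\kappa_4\zeta_1\le1/2\}$, this gives $\|F\|\le4\kappa_3\zeta_2$. The complement has probability $O(1/T)$, and $\|F\|$ is bounded. So $\mathsf E\|F\|^2=O(1/T)$, uniformly in $\theta_0$. Inequality (19) and the Sobolev embedding finish the proof. ∎
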